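# What Survives Self-Verification? The Limit of Recursive Synthetic Training over Distinct Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering a model's own samples with a frozen copy of the base model has been proposed as a remedy for model collapse. Existing guarantees concern the most likely output and leave open which distribution the loop approaches. We show that the answer turns on whether a repeated candidate enters the verifier's softmax once or once per copy. Counting copies always collapses the model onto its mode. Counting each candidate once does so only below an explicit threshold in the number $N$ of candidates. For $N\ge40$ and every base model on a finite output space, we prove convergence and identify the limit: the base model, reweighted by the survival probability of a Poisson branching process, with a sharp cutoff. We also give a verifier that restores the base model exactly from three candidates, and show that no verifier can do so from two. With finite training sets, sufficiently likely tokens survive for exponentially many generations without real data.

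## 1 Introduction

Models trained repeatedly on their own outputs lose rare events first, and eventually most of their diversity [Shumailov et al., 2024; Dohmatob et al., 2024]. Fu et al. [2025] propose a remedy that needs no new data. The current model draws $N$ candidates, and the frozen base model $G_0$ discards those scoring more than $\gamma$ below the best. A softmax over the rest supplies the training target. They bound the error of the top prediction uniformly over generations.

Such a bound does not distinguish a healthy model from a point mass on the right answer. The theory of curated retraining suggests that the point mass is the outcome, because softmax selection by one fixed reward concentrates on its maximizers [Ferbach et al., 2024].

The two procedures differ, however. Ferbach et al. normalize over a *list* of candidates. Fu et al. normalize over a *set*, so that a repeated candidate counts once, although their analysis does not use this. Repetitions are common when the candidates are tokens or short answers. We therefore ask: **where does self-verification over distinct candidates converge, and which outputs survive?** Our contributions are as follows.

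1. **An Exact Collapse Threshold.** The loop collapses exactly when the runner-up lies outside the margin or the mode is at least $N-1$ times as likely.

2. **The Limit Distribution.** For $N\ge40$, whatever the vocabulary, base model and margin, the loop converges to a unique equilibrium. We determine its profile and its cutoff.

3. **Exact Recovery.** A modified verifier makes $G_0$ globally attracting for every $N\ge3$. This is impossible for $N=2$.

4. **Finite-Sample Guarantees.** With $n$ samples per generation, tokens inside the margin with probability at least $4/N$ survive for $e^{\Omega(n/N)}$ generations.

## 2 Related Work

Verification by a model's own likelihood is the basis of the sharpening framework of Huang et al. [2025], which Fu et al. [2025] make recursive. For curated loops, Ferbach et al. [2024] prove concentration on the reward maximizers. Zhao et al. [2025] extend this to noisy curators, and obtain stable limits by mixing in reference data. Falahati et al. [2026] preserve diversity without reference data by alternating between rewards, under separation assumptions on the reward landscape. All three curation models count every copy of a candidate.

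Our update can be written as best-of-$N$ selection under a random ranking. Its equilibria are therefore related to stable lotteries [Cheng et al., 2020] and to the multi-player alignment games of Cai and Zheng [2026]. The latter use convexity to obtain convergence of self-play algorithms. Retraining has no adjustable step size, so it needs a separate argument.

Several ingredients are classical. Relative entropy is the standard Lyapunov function for replicator dynamics [Hofbauer and Sigmund, 1998], and its failure in discrete-time zero-sum games goes back to Akin and Losert [1984]. Laslier and Laslier [2017] found a contrast between two and three alternatives for urns on tournaments. Conditioning on the distinct units of a sample comes from survey sampling [Basu, 1958].

## 3 Preliminary

**Recursive Training with Verified Data.** Fix a prompt and outputs $1,\dots,K$, with $K\ge2$ and $G_0(1)\ge\dots\ge G_0(K)>0$. Fix $N\ge2$ and $\gamma\in(0,\infty]$, and write $M=N-1$.

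Draw $N$ independent candidates from the current model $p$, and let $S$ be the set of their values. The filter retains
$$S^+=\{i\in S: G_0(i)\ge e^{-\gamma}\max_{k\in S}G_0(k)\}.$$
A softmax of the scores $\log G_0$ over $S^+$ gives a target with law
$$\Phi(p)_i=\mathbb E\left[\mathbf 1\{i\in S^+\}\frac{G_0(i)}{G_0(S^+)}\right].$$
Population maximum likelihood over all distributions gives $G_{t+1}=\Phi(G_t)$. Section 5 treats finite samples.

**Growth Rates.** Tag one candidate, with value $i$, and let $R$ be the other $M$ candidates. Let $u(i;R)$ be the probability that the tagged candidate is selected, where copies of the selected output share the credit equally. Then
$$\Phi(p)_i=p_i\,g_i(p),\qquad g_i(p)=N\,\mathbb E_{R\sim p^{\otimes M}}\,u(i;R),\qquad \sum_ip_ig_i(p)=1.$$

## 4 Main Results: Identifying and Correcting the Limit

We first decide when the loop collapses. We then identify its limit, and finally remove the bias of that limit.

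### 4.1 Definitions

**Definition 1** (Equilibrium). The margin set is $B=\{i:G_0(i)\ge e^{-\gamma}G_0(1)\}$. An *equilibrium* is a distribution $q$ on $B$ with $g_i(q)\le1$ for all $i\in B$. Equality then holds on the support of $q$, so $\Phi(q)=q$.

**Definition 2** (Survival Profile). Let $\rho(c)$ be the largest root in $[0,1]$ of $\rho=1-e^{-c\rho}$, and put
$$\varepsilon_N=1-\sum_{i\in B}G_0(i)\,\rho\big(NG_0(i)\big).$$

Thus $\rho(c)$ is the survival probability of a branching process with Poisson$(c)$ offspring. It vanishes for $c\le1$ and approaches $1$ exponentially fast.

### 4.2 The Collapse Threshold

**Theorem 1** (Exact Collapse Threshold). *Suppose $G_0(1)>G_0(2)$.*

*(a) If the softmax counts every copy of a candidate, the loop converges to the point mass $\delta_1$.*

*(b) With distinct candidates, $G_t\to\delta_1$ if and only if $2\notin B$ or $G_0(1)\ge(N-1)G_0(2)$. Otherwise $\inf_tG_t(2)>0$.*

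**Remark 1. Why Duplicates Matter.** Part (a) is the phenomenon of Ferbach et al. [2024], included for contrast. In part (b), additional copies of a frequent output earn it nothing, which favors rare outputs. For example, take $G_0=(0.6,0.4)$, $N=3$ and $\gamma=\infty$. The first coordinate evolves by the increasing map $p\mapsto p+p(1-p)(0.8-p)$. The limit is $(0.8,0.2)$, whereas counting copies gives $(1,0)$. The top prediction is the same in both loops at all times.

### 4.3 The Limit of the Self-Verified Loop

**Theorem 2** (Convergence and Limit Profile).

*(a) For all $N\ge2$, $t\ge0$ and $i\in B$, we have $G_t(i)\ge G_0(i)\rho(NG_0(i))$. Hence $\sup_tD_{\rm TV}(G_t,G_0)\le\varepsilon_N$.*

*(b) For $N\ge40$ there is exactly one equilibrium $q$, and $G_t\to q$. If $\gamma=\infty$, the iterates of $\Phi$ converge to $q$ from every start with full support.*

*(c) For $N\ge40$, put $Z=\sum_iG_0(i)\big(1-(1-q_i)^N\big)$ and $w_i=G_0(i)/Z$. Then $1-\varepsilon_N\le Z\le1$ and*
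$$\left|\frac{q_i}{w_i}-\rho(Nw_i)\right|\le\frac{24}{N}\qquad(i\in B).$$
*The support of $q$ is an initial segment $\{1,\dots,k\}$. An output $i\in B$ belongs to it if $w_i>1/(N-1)$, and does not if $w_i<(1-6/N)/N$.*

**Remark 2. The Pool Size Sets the Cutoff.** Even with unlimited data and no margin, the loop truncates $G_0$ near probability $Z/N$.

The bound in (a) is asymptotically exact for power laws. Let $G_0(i)\propto i^{-\nu}$ with $\nu>1$, $K\ge N$, $\gamma=\infty$ and $N\to\infty$. Then $\varepsilon_N\asymp N^{1/\nu-1}$, and (c) gives $q_i/G_0(i)-\rho(NG_0(i))\to0$ uniformly in $i$. For fixed $A$, outputs with $NG_0(i)\le A$ have total mass $O(\varepsilon_N)$. The others contribute a fraction of $\varepsilon_N$ that vanishes as $A\to\infty$. Hence $D_{\rm TV}(q,G_0)\sim\varepsilon_N$.

**Remark 3. Comparison with Previous Works.** Fu et al. [2025] control the top prediction when $N>C_0^{-1}\log C_0^{-1}$, where $C_0$ bounds the confidence of all generations from below. Theorem 2 describes the whole distribution, for an exact learner, and its condition on $N$ does not depend on the model. It uses no reference data, unlike the stable regimes of Zhao et al. [2025]. It also uses a single reward and no separation assumption, unlike Falahati et al. [2026].

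**Remark 4. Proof Sketch of Theorem 2.** On $B$, one generation decreases $\mathrm{KL}(q\|p)$ by
$$J(p)=\sum_iq_i\log g_i(p).$$
Convexity gives only $\sum_iq_ig_i(p)^{1/M}\ge1$, which is weaker than $J\ge0$. To close the gap, we write $g_i^{1/M}$ as an $L^M$ norm, under a measure that depends on $i$. We then construct one linear functional of $p$ that is represented by a bounded function under all these measures. Hölder's inequality yields the logarithmic bound.

When the pool size is Poisson, convergence holds at every budget.

**Proposition 1** (Poisson Pools). *Let $\gamma=\infty$, and let each pool have a Poisson$(\lambda)$ size conditioned to be positive, for any $\lambda>0$. The loop converges to the same limit from every start with full support.*

### 4.4 Recovering the Base Model

A *selection rule* is any fixed randomized map that returns one of the $N$ candidates. Consider the following *conditional rule*, which uses no margin. Given $S$, draw a tuple from $G_0^{\otimes N}$ conditioned on its set of values being exactly $S$, and return its first entry.

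This rule needs only the scores of the candidates. For $N=3$, it chooses uniformly among three distinct candidates. From $S=\{i,j\}$ it chooses $i$ with probability
$$\frac13+\frac13\cdot\frac{G_0(i)}{G_0(i)+G_0(j)}.$$

**Theorem 3** (Three Candidates Are Necessary and Sufficient).

*(a) For $N\ge3$, recursive training with the conditional rule converges to $G_0$ from every start $p_0$ with full support, and $\mathrm{KL}(p_t\|G_0)$ is nonincreasing.*

*(b) For $N=2$ and any selection rule, no start other than $G_0$ converges to $G_0$.*

## 5 Application to Language Models

Suppose verification is applied to next tokens, and each prefix has its own unrestricted next-token distribution. Multiplying the bounds of Theorem 2(a) along a sequence gives, for texts of length $\ell$,
$$\sup_tD_{\rm TV}\big(G_t(x_{1:\ell}),G_0(x_{1:\ell})\big)\le\sum_{s=1}^{\ell}\mathbb E_{x_{<s}\sim G_0}\,\varepsilon_N(x_{<s}),$$
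where $\varepsilon_N(x_{<s})$ is computed from $G_0(\cdot\mid x_{<s})$.

The lower bound also withstands sampling noise. At a fixed prefix, let $\hat G_0=G_0$, and let $\hat G_{t+1}$ be the empirical law of $n$ independent draws from $\Phi(\hat G_t)$.

**Theorem 4** (Exponentially Long Survival). *Let $N\ge2$, $i\in B$ and $0<\eta<1$. Put $a_i=(1-\eta)G_0(i)\,\rho\big((1-\eta)NG_0(i)\big)$. Then*
$$\mathbb P\Big[\min_{t\le T}\hat G_t(i)<a_i\Big]\le Te^{-\eta^2na_i/2}.$$
*In particular, with probability at least $1-NTe^{-n/(6N)}$, every $i\in B$ with $G_0(i)\ge4/N$ keeps at least a third of its initial probability through generation $T$.*

**Remark 5. Comparison with Unverified Training.** Without verification, the expectation of $1-\sum_i\hat G_t(i)^2$ is multiplied by $1-1/n$ in each generation. Diversity is then lost in $O(n)$ generations.

## 6 Conclusion

Counting each candidate once changes the long-run behavior of self-verification. The loop keeps the head of the base model and removes a tail whose size is set by $N$. A different weighting of the same distinct candidates recovers the base model completely once $N\ge3$.

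# Appendix

## A Overview

Appendix B states the limitations, and Appendices C–G contain the proofs. We use two standard facts.

- **Negative association** [Joag-Dev and Proschan, 1983]. Let $m_k$ be multinomial counts, and let the functions $f_k\ge0$ be all nondecreasing or all nonincreasing. Then $\mathbb E\prod_kf_k(m_k)\le\prod_k\mathbb Ef_k(m_k)$.
- **Existence of equilibria** [Nash, 1951]. Let $g$ be continuous on a simplex, with $\sum_ip_ig_i(p)=1$. The map that normalizes the vector $p_i+(g_i(p)-1)_+$ has a fixed point $q$, and $g_i(q)\le1$ for all $i$.

Weights of collections always count distinct values. Outputs in $B$ are never filtered. So if $i\in B$, and $R$ lies in $B$ and contains $m$ copies of $i$, then
$$u(i;R)=\frac{G_0(i)}{(m+1)\,G_0(R\cup\{i\})}.\tag{1}$$
This formula is unchanged when $G_0$ is rescaled.

## B Limitations

For fixed $3\le N\le39$, we do not prove convergence in general when the loop avoids collapse. Theorems 1, 2(a), 3 and 4 do cover this range. Our learner fits each prompt separately, so approximation error and parameter sharing are not modeled. Duplicates are exact matches, which are rare for long free-form responses.

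## C Proof of Theorem 1: Exact Collapse Threshold

**Lemma 1.** *(i) $G_t(1)\ge\dots\ge G_t(K)>0$ for all $t$.*

*(ii) The mass of $G_t$ outside $B$ decays geometrically.*

*(iii) If $q$ is an equilibrium and $J(p)>0$ for every $p\ne q$ on $B$, then $G_t\to q$.*

*Proof.* (i) Let $i<j$ and $p_i\ge p_j$. In pools containing both outputs, $i$ is at least as likely to be selected. In a pool containing $j$ but not $i$, replace every $j$ by $i$. This decreases neither the probability of the pool nor the probability of selecting the replaced output. Hence $\Phi(p)_i\ge\Phi(p)_j\ge p_j^N$.

(ii) Let $j\notin B$. If $1\in R$, then $u(j;R)=0$. Otherwise
$$u(j;R)\le\frac{G_0(j)}{G_0(j)+G_0(R\cap B)}\le\frac{G_0(1)}{G_0(1)+G_0(R\cap B)}=u(1;R).$$
The term $R=(1,\dots,1)$ and part (i) give $g_1(G_t)-g_j(G_t)\ge K^{-M}$. Since $g_1\le N$, each generation multiplies $G_t(j)/G_t(1)$ by at most $1-K^{-M}/N$.

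(iii) Put $p_t=G_t(\cdot\mid B)$. Then $g_i(G_t)\ge G_t(B)^Mg_i(p_t)$. The nonpositive sequence $\sum_iq_i\log G_t(i)$ therefore has increments at least $M\log G_t(B)+J(p_t)$. By (ii), $\sum_tJ(p_t)<\infty$. As $J$ is continuous on a compact simplex and vanishes only at $q$, we get $p_t\to q$. ∎

*Proof of Theorem 1.* (a) A tagged copy of output $1$ is selected with probability at least $1/N$. The inequality is strict if another output is present. Its mass therefore increases, and by continuity the limit is $1$.

(b) If $2\notin B$, apply Lemma 1(ii). Suppose next that $G_0(1)\ge MG_0(2)$. By (1), for $R$ in $B$,
$$u(1;R)\ge\frac{M}{(m+1)(2M-m)}\ge\frac1N,$$
because $MN-(m+1)(2M-m)=(M-m)(M-m-1)\ge0$. For $R=(j,\dots,j)$ with $j\ne1$, we have $u(1;R)>1/2\ge1/N$. So $g_1(p)>1$ for every $p\ne\delta_1$ on $B$. The point $\delta_1$ is an equilibrium, and Lemma 1(iii) applies.

In the remaining case, $g_2(\delta_1)=NG_0(2)/(G_0(1)+G_0(2))>1$. By Lemma 1(i) and continuity, there is $\xi\in(0,1)$ such that $G_t(2)\le\xi$ implies $g_2(G_t)>1$. Also $g_2\ge G_0(2)$ everywhere. By induction, $G_t(2)\ge\xi G_0(2)$ for all $t$. ∎

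## D Proof of Theorem 2: Convergence and Limit Profile

**Proof of Part (a).** Since $G_0(S^+)\le1$, every $i\in B$ satisfies
$$\Phi(p)_i\ge G_0(i)\big(1-e^{-Np_i}\big).\tag{2}$$
The right side is increasing in $p_i$ and fixes the value $G_0(i)\rho(NG_0(i))\le G_0(i)$. Induction gives the lower bound. Summing $(G_0(i)-G_t(i))_+$ gives the bound on total variation. ∎

From now on, $N\ge40$ and all distributions are on $B$. Fix an equilibrium $q$ with support $I$. Put $x_k=1-(1-q_k)^N$ and $w=G_0/Z$, so that $\sum_kw_kx_k=1$. For $i\in I$, put $Z_i=w_ix_i/q_i$.

**Lemma 2** (Estimates at Equilibrium). *For $i\in I$ and $k\in B$,*
$$1-\frac6N\le Z_i\le\frac NM,\qquad w_i\ge\frac{Z_i}N,\qquad w_k\le\frac NM,\qquad w_k(1-q_k)^M\le\frac1M.$$

*Proof.* **Step 1: Upper Bounds.** Let $V=w(S)$ for a pool drawn from $q$, so that $\mathbb EV=1$. The equation $\Phi(q)=q$ reads $1/Z_i=\mathbb E[1/V\mid i\in S]$. Jensen's inequality and negative association give
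$$Z_i\le\mathbb E[V\mid i\in S]\le1+w_i(1-q_i)^N.$$
From $x_i\ge Nq_i(1-q_i)^M$ we get $w_i(1-q_i)^M\le Z_i/N$. Thus $Z_i\le N/M$ and $w_i(1-q_i)^M\le1/M$. From $q_i\le x_i\le Nq_i$ we get $Z_i/N\le w_i\le Z_i$.

For $k\notin I$, Jensen's inequality gives $1\ge g_k(q)\ge Nw_k/(w_k+1)$. Hence $w_k\le1/M$.

**Step 2: Comparison with a Poisson Variable.** Let $W$ be the weight of the values other than $i$ among $M$ draws from $q$. Condition a pool on the first position holding $i$. Its other entries are independent, with law $q$ or $q(\cdot\mid\ne i)$. The second law is obtained from the first by redrawing copies of $i$, which cannot decrease $W$. Therefore
$$1/Z_i\le\mathbb E[1/(w_i+W)].$$

Put $y_k=1-(1-q_k)^M$. By concavity in the exponent, $y_k\ge Mx_k/N$. Hence $w_i+\mathbb EW\ge M/N$.

For $k\in I\setminus\{i\}$, let $P_k$ be Poisson with mean $\lambda_k=-M\log(1-q_k)\ge Mq_k$, so that $\mathbb P(P_k>0)=y_k$. Put $\theta_k=w_ky_k/\lambda_k$. Then $\theta_k\le Z_k/M\le\theta:=N/M^2$. The conditional mean of $\theta_kP_k$ given $\mathbf 1\{P_k>0\}$ is $w_k\mathbf 1\{P_k>0\}$. Negative association and Jensen's inequality give, for $z\ge0$,
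$$\mathbb Ee^{-zW}\le\prod_ke^{-\lambda_k(1-e^{-z\theta_k})}\le e^{-h(z)\,\mathbb EW},\qquad h(z)=\frac{1-e^{-z\theta}}\theta\le z.$$

**Step 3: The Lower Bound.** Let $v=\min(w_i,\theta)\ge Z_i/N$ and $\lambda=N-4$. Since $M/N-\theta\ge\theta\lambda$, we have $zw_i+h(z)\mathbb EW\ge zv+\theta\lambda h(z)$. Integrating over $z$, with $P$ Poisson of mean $\lambda$, gives
$$\frac1{Z_i}\le\mathbb E\frac1{v+\theta P}\le\frac{Ne^{-\lambda}}{Z_i}+\frac1\theta\Big(\frac1\lambda+\frac3{\lambda^2}\Big).$$
The last step uses $\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}$ for $j\ge1$. Rearranging,
$$Z_i\ge\big(1-Ne^{4-N}\big)\Big(1+\frac1M\Big)\Big(1-\frac3M\Big)^2\ge1-\frac6N.\qquad∎$$

**Lemma 3** (Entropy Decrease). *$J(p)>0$ for every $p\ne q$.*

*Proof.* **Step 1: Exponential Clocks.** Give each output $k$ an independent exponential clock $E_k$ of rate $w_k$. The verifier's choice has the law of the candidate with the earliest clock, with copies ordered at random.

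Fix $i\in I$. Let $s$ be an independent uniform variable on $[0,1]$, and put
$$F_p=(1-s)p_i+\sum_{k\ne i}p_k\mathbf 1\{E_k>E_i\}.$$
Then $g_i(p)=N\,\mathbb EF_p^M$. Since $g_i(q)=1$, the density $NF_q^M$ defines a probability measure, with expectation $\mathbb E_i$. Put $Y=F_p/F_q$ and $c_i=\mathbb E_iY$, so that $g_i(p)=\mathbb E_iY^M$.

Differentiating $\sum_kp_kg_k(p)=1$ at $q$ in the direction $p-q$ gives
$$M\sum_{i\in I}q_i(c_i-1)=1-\sum_kp_kg_k(q)\ge0.\tag{3}$$

**Step 2: A Common Linear Functional.** Let $A_z=\{k:E_k>z\}$, and define
$$\Lambda(p)=\int_0^1\mathbb E\big[p(A_z)\,q(A_z)^M\big]\,dz,\qquad L=\frac{\Lambda(p)}{\Lambda(q)}.$$
By Jensen's inequality, $\Lambda(q)=\int_0^1\mathbb Ee^{-zV}dz\ge1-e^{-1}>0.63$. For every $k$, Lemma 2 gives
$$0\le\int_0^1\mathbb E\big[\mathbf 1\{k\notin A_z\}\,q(A_z)^M\big]\,dz\le\tfrac12w_k(1-q_k)^M\le\frac1{2M}.$$
Hence $|\Lambda(p)-\Lambda(q)|\le1/(2M)$, and $|L-1|\le1/49$.

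**Step 3: Representing $L$ under $\mathbb E_i$.** We construct a random variable $\psi$ with
$$\mathbb E_i[\psi Y]=L,\qquad\mathbb E_i\psi=1,\qquad-4\le\psi\le8,\qquad\mathbb E_i\psi^2\le8.\tag{4}$$

Condition on $E_i=z$ and on the other clocks. Put $a=p(A_z\cup\{i\})$ and $b=q(A_z\cup\{i\})$. Then $F_q=b-sq_i$ and
$$Y=\frac ab+d\,\zeta,\qquad d=\frac{aq_i}b-p_i,\qquad\zeta=\frac s{F_q}.$$
Under $\mathbb E_i$, the conditioning variables have the following density with respect to $dz$ and the original law of the other clocks:
$$\pi=w_ie^{-w_iz}\,\frac{b^N-(b-q_i)^N}{q_i}\ge e^{-w_iz}b^NZ_i.$$
The inequality uses $b\le1$.

Averaging the integrand of $\Lambda(p)$ over $E_i$ alone gives $\alpha\,a/b+\beta d$, where
$$\beta=(1-e^{-w_iz})(b-q_i)^M,\qquad\alpha=e^{-w_iz}b^N+\beta(b-q_i).$$
Let $z\le1$. Since $w_i\le40/39$, we have $e^{w_iz}-1\le1.75\,w_i$. Also $b-q_i\le b(1-q_i)$. Lemma 2 therefore gives $\beta\le(2/N)e^{-w_iz}b^M$. Consequently,
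$$0\le\frac\beta\alpha\le\frac2{Nb},\qquad\omega:=\frac{\alpha\,\mathbf 1\{z\le1\}}{\pi\,\Lambda(q)}\le\frac{1.05}{0.85\cdot0.63}<2.\tag{5}$$

Write $\mathbb E'$ for the conditional expectation over $s$, whose density is proportional to $F_q^M$. Under $\mathbb E'$, the variable
$$U=\frac{b^N-F_q^N}{b^N-(b-q_i)^N}$$
is uniform on $[0,1]$. The variable $\zeta=(b/F_q-1)/q_i$ is a convex function of $U$ that vanishes at $0$, so $\zeta/U$ is nondecreasing. The function $U(4-6U)$ has mean zero and changes sign once, from positive to negative. It follows that
$$\mathbb E'[(4-6U)\zeta]\le0,\qquad\text{and hence}\qquad\mathbb E'[(6U-2)\zeta]\ge2\,\mathbb E'\zeta.$$
Moreover,
$$\mathbb E'\zeta\ge\frac1b\cdot\frac{\int_0^1sF_q^{M-1}ds}{\int_0^1F_q^{M-1}ds}\ge\frac1{Nb}.$$
The last inequality holds because $F_q/(1-s)$ is nondecreasing in $s$, and the density proportional to $(1-s)^{M-1}$ has mean $1/N$.

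By (5), there is thus a unique $\kappa\in[-1,1]$ with $\mathbb E'[(1+\kappa(3-6U))\zeta]=\beta/\alpha$. Define
$$\psi=\omega\,\big(1+\kappa(3-6U)\big).$$
The second factor has conditional mean $1$, so $\mathbb E_i[\psi Y]=L$. Since $\psi$ does not depend on $p$, taking $p=q$ gives $\mathbb E_i\psi=\mathbb E_i\omega=1$. The second factor lies in $[-2,4]$ and has conditional second moment at most $4$. Together with $0\le\omega\le2$, this proves (4).

**Step 4: Hölder's Inequality.** Put $\tau=c_i/L-1$. We claim that
$$g_i(p)^{1/M}>Le^{\tau}.\tag{6}$$
Since $F_p\le1$, Jensen's inequality gives $c_i\le N\,\mathbb EF_q^{M-1}\le N^{1/M}<1.1$. Hence $\tau<1.1\cdot\frac{49}{48}-1<\frac18$.

Suppose first that $\tau<-1/4$. By (1) and Lemma 2, $g_i(p)\ge w_i/(N\max_kw_k)\ge1/(2N^2)$. Thus
$$g_i(p)^{1/M}\ge3200^{-1/39}>0.8>\tfrac{50}{49}e^{-1/4}>Le^\tau.$$

Now let $-1/4\le\tau<1/8$. By (4), $1-\tau\psi\ge0$. Put $r=M/(M-1)$. Bernoulli's inequality gives $(1+x)^r\le1+rx+(r-1)x^2$ and $(1+x)^{1/r}\le1+x/r$ for $x\ge-1$. With norms taken under $\mathbb E_i$, we obtain
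$$\|1-\tau\psi\|_r\le1-\tau+\frac{8\tau^2}M\le e^{-\tau},$$
and the last inequality is strict unless $\tau=0$. Hölder's inequality now gives
$$L=c_i-\tau L=\mathbb E_i[(1-\tau\psi)Y]\le\|1-\tau\psi\|_r\;g_i(p)^{1/M}.$$
This proves (6) for $\tau\ne0$.

For $\tau=0$, equality would force $Y$ to be constant. Every pattern of the indicators in $F_p$ has positive probability, and $s$ is independent of them. So $p$ would be proportional to $q$, contrary to $p\ne q$.

**Step 5: Summation.** The number $L$ does not depend on $i$. By (6) and (3),
$$\frac{J(p)}M>\log L+\frac1L\sum_{i\in I}q_ic_i-1\ge\log L+\frac1L-1\ge0.\qquad∎$$

**Proof of Part (b).** Any equilibrium $q'$ has $J(q')\le0$, so $q'=q$ by Lemma 3. Lemma 1(iii) gives $G_t\to q$. When $\gamma=\infty$, there is no mass outside $B$, and the proof of Lemma 1(iii) applies to every start with full support. ∎

**Proof of Part (c).** Parts (a) and (b) give $x_i\ge1-e^{-Nq_i}\ge\rho(NG_0(i))$ for $i\in B$. Hence $1-\varepsilon_N\le Z\le1$. The two survival criteria follow from Lemma 2.

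Suppose $k<i$, with $i\in I$ and $k\notin I$. For $R$ in $I$, formula (1) gives
$$u(k;R)\ge\frac{w_i}{w_i+w(R)}\ge u(i;R),$$
and the second inequality is strict at $R=(i,\dots,i)$. Then $g_k(q)>1$, a contradiction. So $I$ is an initial segment.

Let $\phi(x)=-x/\log(1-x)=\int_0^1(1-x)^sds$, extended continuously to $[0,1]$. Then $1-x\le\phi(x)\le1$ and $\phi'\le-1/2$. Also $x=\rho(1/\phi(x))$, with $\rho(\infty)=1$. Hence $\rho(c)$ is 2-Lipschitz as a function of $1/c$.

For $i\in I$, we have
$$\phi(x_i)=\frac{x_i}{Nq_i}\,\phi(q_i),\qquad\frac{x_i}{Nq_i}=\frac{Z_i}{Nw_i}\le1,\qquad\Big|\frac1{Z_i}-1\Big|\le\frac{7.1}N.$$
It follows that $|\phi(x_i)-1/(Nw_i)|\le8.1/N$, and so $|x_i-\rho(Nw_i)|\le16.2/N$. Since $q_i/w_i=x_i/Z_i$, the stated bound follows. For $k\in B\setminus I$, we have $q_k=0$ and $\rho(Nw_k)\le\rho(N/M)\le2/N$. ∎

## E Proof of Proposition 1: Poisson Pools

Averaging the clock formula $g_i(p)=N\,\mathbb EF_p^{N-1}$ over the pool size gives
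$$g_i(p)=\frac{\lambda}{e^\lambda-1}\,\mathbb Ee^{\lambda F_p}.$$
The variable $F_p$ is linear in $p$, and $F_v$ is nonconstant for every vector $v\ne0$. So $\log g_i$ is strictly convex.

Let $q$ be an equilibrium for these growth rates. Then $J$ is strictly convex and $J(q)=0$. As in (3), its derivative at $q$ in the direction $p-q$ is $1-\sum_kp_kg_k(q)\ge0$. Hence $J(p)>0$ for $p\ne q$, and the proof of Lemma 1(iii) gives convergence to $q$. ∎

## F Proof of Theorem 3: Recovering the Base Model

(a) Let $\Psi$ be the update, and let $Q$ be the law of the redrawn tuple when the pool is drawn from $p$. Every coordinate of $Q$ has law $\Psi(p)$. Write $P_p$ for the law of $S$. Then
$$N\,\mathrm{KL}(\Psi(p)\|G_0)\le\mathrm{KL}(Q\|G_0^{\otimes N})=\mathrm{KL}(P_p\|P_{G_0})\le N\,\mathrm{KL}(p\|G_0).$$
The three steps are superadditivity relative to a product measure, the chain rule, and data processing. So $\mathrm{KL}(p_t\|G_0)$ is nonincreasing. By continuity, every limit point $p$ gives equality throughout.

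Equality in the last step means that $p^{\otimes N}$ and $G_0^{\otimes N}$ have the same conditional law given $S$, whenever $P_p(S)>0$. Take $S=\{i,j\}$ in the support of $p$, and compare the tuples $(i,\dots,i,j)$ and $(i,j,\dots,j)$. This gives
$$(p_i/p_j)^{N-2}=(G_0(i)/G_0(j))^{N-2}.$$
Since $N\ge3$, we conclude that $p=G_0(\cdot\mid I)$ for some set $I$. There are finitely many such points, and each is fixed by $\Psi$. Thus $p_{t+1}-p_t\to0$, and $p_t$ converges to one of them.

Suppose $k\notin I$. The rule selects each element of $S$ with probability at least $1/N$, and strictly more when $|S|=2$. So the growth rate of $k$ at $G_0(\cdot\mid I)$ exceeds $1$. This contradicts $0<p_t(k)\to0$. The limit is therefore $G_0$.

(b) We use the argument of Akin and Losert [1984]. With two candidates, every rule has the form $\Psi(p)_i=p_i(1+(Ap)_i)$ for an antisymmetric matrix $A$. If $p_t\to G_0$, then $G_0$ is a fixed point with full support, so $AG_0=0$. Hence $\sum_iG_0(i)(Ap)_i=0$ for all $p$. Jensen's inequality gives
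$$\sum_iG_0(i)\log\big(1+(Ap)_i\big)\le0.$$
So $\mathrm{KL}(G_0\|p_t)$ is nondecreasing. It also tends to $0$, which forces $p_0=G_0$. ∎

## G Proof of Theorem 4: Exponentially Long Survival

Initially $\hat G_0(i)\ge a_i$. If $\hat G_t(i)\ge a_i$, then (2) and the definition of $\rho$ give
$$\Phi(\hat G_t)_i\ge G_0(i)\big(1-e^{-Na_i}\big)=\frac{a_i}{1-\eta}.$$
By the multiplicative Chernoff bound, the conditional probability of $\hat G_{t+1}(i)<a_i$ is at most $e^{-\eta^2na_i/2}$. A union bound over the first such generation proves the inequality.

For the last claim, take $\eta=1/2$. Since $\rho(2)>2/3$, the condition $G_0(i)\ge4/N$ implies $a_i\ge G_0(i)/3\ge4/(3N)$. There are fewer than $N$ such outputs, and a second union bound completes the proof. ∎
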